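# WHEN RELATIVE FREQUENCIES REVEAL ABSOLUTE COUNTS IN MULTITYPE BRANCHING PROCESSES

Claude

*Autonomous unpublished manuscript*

This paper determines how much information the relative frequencies of a $d$-type branching process carry when the number $N$ of ancestors is large, the time is fixed, and the frequencies are read with an error of order $\delta=o(N^{-1/2})$. The counts in a clone are assumed to have a finite nonsingular covariance matrix. We give a necessary and sufficient arithmetic condition for asymptotic normality of the readings in total variation. For almost every vector of limiting proportions, the threshold is $\delta=N^{-1-1/(2d-2)}$. Coarser readings have the same local limit experiment as the usual Gaussian model. Finer readings are locally as informative as the absolute counts. At the threshold, the population size is observed modulo a Haar-random lattice. For the same proportions, and $n$ cultures with ancestor numbers drawn uniformly from $[N,2N]$, we also find the sharp exponent of $\delta$ at which all counts become recoverable, up to one common integer factor, without any knowledge of the model.

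*AMS subject classifications.* Primary 60J80, 62B15; secondary 60F05, 11J13, 92D25.

*Key words and phrases.* Multitype branching processes, relative frequencies, limit experiments, random lattices.

**1. Introduction.** The subject of this paper is the likelihood of the relative frequencies of cell types in a multitype branching process. We ask when it can be replaced by a Gaussian likelihood, and what is lost by recording proportions instead of counts.

Relative frequencies were studied for large times by Jagers [6] and Mode [12]. Yakovlev and Yanev [15] proved their asymptotic normality at a fixed time as the number of ancestors grows; see [16] for further limit theorems. Since the true likelihood was not available, they proposed to maximize the likelihood of the normal limit. Gunnarsson, Foo and Leder [5] use Gaussian approximations of this kind to compare fraction data with count data. Weak convergence, however, does not control likelihoods. It leaves open whether the normal limit retains the information in the data. The question matters most for the mean clone size $M(t)$, which cancels from the limiting proportions.

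To state the problem, let $r=d-1$, and let $\Delta_N$ be the vector of the first $r$ relative frequencies in a population with $N$ ancestors. It converges to a vector $p$. We observe $\Delta_N$ with an additive error of order $\delta=o(N^{-1/2})$, which has no effect on the weak limit. Put
$$\kappa=\sqrt N\,(N\delta)^r .$$
Assuming a finite nonsingular covariance matrix, we prove the following.

- Theorem 1 characterizes normality in total variation for every $p$. For almost every $p$, the condition is $\kappa\to\infty$.
- Theorem 2 identifies the limit experiment under local alternatives. For almost every $p$, it is the Gaussian model of [15] if $\kappa\to\infty$, and a random lattice experiment if $\kappa$ has a finite positive limit. For every $p$, it is the limit experiment of the absolute counts if $\kappa\to0$. This last case includes exact frequencies.
- Theorem 3 needs no localization and no model. Take $n$ cultures with ancestor numbers uniform on $[N,2N]$, and let $\delta=N^{-\beta}$. For almost every $p$, the counts are recoverable up to a common factor if $\beta>1+(n+1)/(2nr)$. Below this exponent, even $M(t)$ cannot be estimated consistently.

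The mechanism is that a frequency is a fraction whose denominator is the population size. Arithmetic patterns in biological ratios were described by Trifonov et al. [14], and common divisors of random walks were studied in [3]. Random lattices govern the fine statistics of Farey fractions (Marklof [10, 11]), and the exponent for $n=1$ in Theorem 3 is their familiar spacing. Random lattices also occur in the error term of the central limit theorem for atomic laws [4]. Our counts fill a box of side $\sqrt N$ at distance $N$ from the origin. For a planar square in this scaling, Anderson et al. [1] found a gap distribution of directions. These works do not address statistical information. Our main external tools are two theorems of Kleinbock and Margulis [7, 8].

Section 2 describes the observations, and Section 3 collects preliminaries. Sections 4–6 contain the three theorems. Applications are given in Section 7 and concluding remarks in Section 8.

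**2. Experimental background and motivation.** In the serial sacrifice design of [15], a few large cultures are each examined once, and only their compositions are recorded. One would like to infer rates of division, differentiation and death. Some changes in these rates alter the growth of the culture without altering $p$.

Two kinds of data should be distinguished. A proportion measured by a bulk assay has an error worth many cells, so $N\delta$ is large. For such data our results justify the Gaussian likelihood. A proportion computed from counts that are later discarded has only a rounding error. With five types, $N=1000$ and four decimal places, $\kappa$ is about $0.003$. For data of this second kind, the Gaussian likelihood can miss entire parameters.

If each cell is scored independently with a fixed probability, everything below applies to the scored cells, and "counts" refers to them.

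**3. Notation and preliminary results.** We fix $d\ge2$ and the time $t$, and usually omit $t$. A population is described by $z=(k,u)\in\mathbb Z^r\times\mathbb Z$, where $k$ lists the first $r$ counts and $u$ is the total. The population $S_N=(K_N,U_N)$ descending from $N$ ancestors is a sum of $N$ independent copies of $S_1$. Throughout, *the law $P$ of $S_1$ has a finite nonsingular covariance matrix.* Write
$$M=\mathbb EU_1,\qquad p=\mathbb EK_1/M,\qquad \Delta_N=K_N/U_N,\qquad \tilde y=(y,1)\quad(y\in\mathbb R^r),$$
with $\Delta_N=0$ on the negligible event $U_N=0$. The differences of possible values of $S_1$ generate a subgroup $\Gamma\subset\mathbb Z^d$ of finite index $\iota$. Thus $P$ is carried by a coset $z_0+\Gamma$.

The *reading* is
$$Y_N=\Delta_N+\delta\xi,\qquad 0<\delta=\delta_N=o(N^{-1/2}).\tag{1}$$
Here $\xi$ is independent of $S_N$ and has a continuous positive density $w$ whose Fourier transform has no zeros, for example a normal density. Set
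$$Q=\sqrt N,\quad \eta=N\delta,\quad \kappa=Q\eta^r,\quad X_N=Q(Y_N-p),\quad V_N=(U_N-NM)/Q .$$
The notation $A\preceq B$ means $A\le N^{o(1)}B$.

Let $\Sigma$ be the covariance matrix under $P$ of the vector $((K_1-pU_1)/M,\ U_1-M)$. A *local alternative with shift* $h\in\mathbb R^d$ is a sequence of clone laws $P_{N,h}$ on $z_0+\Gamma$ that converge to $P$ weakly and in second moments, and under which this vector has mean $(h+o(1))/Q$. We take $P_{N,0}=P$. Under $P_{N,h}$, the pair $(X_N,V_N)$ converges weakly to $(X,V)\sim\mathcal N(h,\Sigma)$. Denote its density by $\varphi_h$.

The local limit theorem gives, uniformly in $z\in Nz_0+\Gamma$,
$$Q^dP_{N,h}\{S_N=z\}=\iota M^{-r}\varphi_h\Big(\frac{k-pu}{MQ},\frac{u-NM}{Q}\Big)+o(1).\tag{2}$$
Its usual proof by Fourier inversion applies to these arrays. Indeed, for large $N$ the characteristic functions are bounded in modulus by $e^{-c|s|^2}$ on a centered fundamental domain of $2\pi\Gamma^*$. Near zero this follows from uniform square integrability, and elsewhere from uniform convergence and the definition of $\Gamma$.

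For $0<\eta'\le Q'$, define
$$T(y;\eta',Q')(k,u)=\Big(\frac{uy-k}{\eta'},\frac u{Q'}\Big),\qquad L(y;\eta',Q')=T(y;\eta',Q')\mathbb Z^d .$$
The dual lattice is
$$L^*(y;\eta',Q')=\{(-\eta'a,\ Q'(a\cdot y+b)):(a,b)\in\mathbb Z^r\times\mathbb Z\}.$$
We omit the parameters when $(\eta',Q')=(\eta,Q)$, and we relate $x$ and $y$ by $y=p+x/Q$. The affine lattice
$$A_N(x)=T(y)(Nz_0+\Gamma)-(0,MQ)$$
has covolume $\iota/\kappa$. For an affine lattice $A$ and a function $F$, put
$$\Theta_F(x,A)=\operatorname{covol}(A)\sum_{(e,v)\in A}F(x,e,v).$$

**Proposition 1.** *Let $f_{N,h}$ be the density of $X_N$ under $P_{N,h}$, and let $\psi_h(x,e,v)=\varphi_h(x,v)M^{-r}w(e/M)$. If $0\le\chi\le1$ is continuous with compact support, then*
$$\int\Theta_{\chi\psi_h}(x,A_N(x))\,dx\to\int\chi\psi_h,$$
$$\limsup_N\int|f_{N,h}(x)-\Theta_{\chi\psi_h}(x,A_N(x))|\,dx\le\int(1-\chi)\psi_h .$$

*Proof.* The joint density of $(S_N,X_N)$ at $(z,x)$ is
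$$P_{N,h}\{S_N=z\}\,(Q/\eta)^r\,w(eN/u),\qquad (e,v)=T(y)z-(0,MQ).$$
For bounded $(x,e,v)$, we have $u/N\to M$ and $(k-pu)/(MQ)-x\to0$ uniformly. By (2), the joint density is then $(1+o(1))(\iota/\kappa)\psi_h(x,e,v)$. Multiplying by $\chi$ and summing over $z$ gives $(1+o(1))\Theta_{\chi\psi_h}$. The random value of $(x,e,v)$ converges weakly to $(X,M\xi,V)$, whose density is $\psi_h$. Hence the retained part has mass tending to $\int\chi\psi_h$, and the discarded part has mass tending to $\int(1-\chi)\psi_h$. □

We call $p$ *Diophantine* if, for every $\varepsilon>0$, there is $c>0$ such that
$$|a\cdot p+b|\ge c|a|^{-r-\varepsilon},\qquad |up-k|\ge c|u|^{-1/r-\varepsilon}\tag{3}$$
for all integer vectors $(a,b)$ and $(k,u)$ with $a\ne0$ and $u\neq0$. The two requirements are equivalent, and they hold for Lebesgue almost every $p$ [13].

The *height* $H(W)$ of a rational subspace $W\subset\mathbb R^d$ is the covolume of $W\cap\mathbb Z^d$ in $W$, with $H(\{0\})=1$. One has $H(W^\perp)=H(W)$. We write $\lambda_1(L)$ for the length of a shortest nonzero vector of $L$. Standard facts from the geometry of numbers can be found in [2].

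**Proposition 2.** *Let $W$ be a rational subspace of dimension $i\le r$.*

(i) *For bounded $y$, the vectors of $L^*(y;\eta',Q')$ with $(a,b)\perp W$ form a lattice of covolume*
$$\asymp H(W)\,\eta'^{\,r-i}\big(\eta'+Q'\operatorname{dist}(\tilde y,W)\big).$$

(ii) *For each ball $B$ centered at zero,*
$$\sup_{x\in B}Q\operatorname{dist}(\tilde y,W)\ge c_B\big(1+Q\operatorname{dist}(\tilde p,W)\big).$$

(iii) *If $p$ is Diophantine and $\eta',Q'$ lie between fixed powers of $N$, then both $L(p;\eta',Q')$ and its dual satisfy $\lambda_1^d\succeq\operatorname{covol}$.*

*Proof.* (i) The squared length of the vector indexed by $\ell=(a,b)$ is comparable to $\eta'^2|\ell|^2+Q'^2(\ell\cdot\tilde y)^2$. On $W^\perp$, this form has $r-i$ eigenvalues $\eta'^2$ and one eigenvalue $\eta'^2+Q'^2\operatorname{dist}(\tilde y,W)^2$.

(ii) Taking $x=0$ gives the lower bound $Q\operatorname{dist}(\tilde p,W)$. For a unit vector $\ell=(a,b)\in W^\perp$, the supremum of $Q|\ell\cdot\tilde y|$ is $Q|\ell\cdot\tilde p|+|a|\operatorname{radius}(B)$. This is bounded below by a positive constant.

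(iii) Let a nonzero vector of $L$ have length $s$, which we may assume is at most a power of $N$. If $u\neq0$, then (3) gives $\eta's\ge c(Q's)^{-1/r-\varepsilon}$. If $u=0$, then $s\ge1/\eta'$. In both cases $s^d\succeq1/(\eta'^rQ')$. For the dual, the corresponding inequalities are $s/Q'\ge c(s/\eta')^{-r-\varepsilon}$ and $s\ge Q'$. □

We shall use the following results of Kleinbock and Margulis.

*Nondivergence* ([7], Theorem 5.2, for affine maps). Let $G:\mathbb R^r\to GL_d(\mathbb R)$ have affine entries, let $B$ be a ball, and let $0<\rho\le1$. Suppose that every nonzero primitive sublattice of $\mathbb Z^d$ has an image under $G(x)$ of covolume at least $\rho$ for some $x\in B$. Then, with $C,\alpha>0$ depending only on $d$,
$$|\{x\in B:\lambda_1(G(x)\mathbb Z^d)<s\}|\le C(s/\rho)^\alpha|B|,\qquad 0<s\le\rho.\tag{4}$$

*Equidistribution* ([8], Theorem 1.1). Put $\mathsf n_s(e,v)=(e+vs,v)$ and $\mathsf a_\tau(e,v)=(\tau^{1/r}e,v/\tau)$. Let $\mu$ be the Haar probability measure on unimodular lattices. If $f$ is a smooth compactly supported density on $\mathbb R^r$, and $G$ is a smooth compactly supported function of a unimodular lattice, then
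$$\int f(s)G(\mathsf a_\tau\mathsf n_s\Lambda)\,ds\to\int G\,d\mu\qquad(\tau\to\infty),\tag{5}$$
uniformly for $\Lambda$ in compact sets.

**4. Normality of the relative frequencies in total variation.** For a rational subspace $W\ne\mathbb R^d$, including $W=\{0\}$, define
$$I_N(W)=H(W)\,\eta^{\,r-\dim W}\big(1+\eta+Q\operatorname{dist}(\tilde p,W)\big),\qquad I_N=\inf_WI_N(W).$$

**Theorem 1.** *For the readings (1) and any $p$, the convergence $X_N\to X$ under $P$ holds in total variation if and only if $I_N\to\infty$. In that case it also holds in total variation under every local alternative.*

*Proof. Sufficiency.* Fix a ball $B$ centered at zero. Every nonzero primitive sublattice of $\mathbb Z^d$ has the form $W^\perp\cap\mathbb Z^d$. By Proposition 2(i)–(ii), its image in $L^*(y)$ has covolume at least $cI_N$ for some $x\in B$. Thus (4) applies to $I_N^{-1/d}L^*(y)$ with a fixed $\rho$, and $\lambda_1(L^*(y))\to\infty$ in measure on $B$.

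The covering radius of a lattice $L$ is at most $C/\lambda_1(L^*)$, and $T(y)\Gamma\supset\iota L(y)$. Hence the Voronoi cells of $A_N(x)$ have diameter tending to zero in measure. The Riemann sums therefore satisfy
$$\Theta_{\chi\psi_h}(x,A_N(x))\to\iint\chi\psi_h(x,e,v)\,de\,dv$$
in measure. Let $f_h$ be the density of $X$. Proposition 1 and bounded convergence give
$$\limsup_N\int(f_h-f_{N,h})_+\le2\int(1-\chi)\psi_h .$$
Letting $\chi\uparrow1$ proves the assertion.

*Necessity.* We first show that the shape of the noise can be changed. Let $\mu_N$ be the law of $Q(\Delta_N-p)$, let $\sigma=\eta/Q\to0$, and write $f_{(\sigma)}=\sigma^{-r}f(\cdot/\sigma)$. By assumption, $\mu_N*w_{(\sigma)}\to f_0$ in $L^1$. Consequently $\mu_N*(w*f)_{(\sigma)}\to f_0\int f$ for every $f\in L^1$. By Wiener's Tauberian theorem, the functions $w*f$ are dense in $L^1$. Hence $\mu_N*w'_{(\sigma)}\to f_0$ for every probability density $w'$.

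Take $w'$ uniform on the ball of radius $s\le1$. Choose $R$ so that
$$\mathcal B=\{z\in\mathbb Z^d:|z-NM\tilde p|\le RQ\}\tag{6}$$
contains $S_N$ with probability at least $3/4$. Let $\mathcal S$ be the $s\sigma$-neighborhood of $\{Q(k/u-p):z\in\mathcal B\}$. Since $f_0$ is bounded,
$$\liminf_N|\mathcal S|\ge c>0,\tag{7}$$
with $c$ independent of $s$.

We now bound this volume using a subspace $W$ of dimension $i\ge1$. The projection of $\mathbb Z^d$ onto $W^\perp$ has covolume $1/H(W)$ and covering radius at most $\sqrt d$. Thus $\mathcal B$ meets $O(H(W)Q^{d-i})$ cosets of $W$. Fix $z_1\in\mathcal B$, and put $y_1=k_1/u_1$ and $\pi(k,u)=k-uy_1$. For $z\in\mathcal B\cap(z_1+W)$,
$$Q(k/u-y_1)=\pi\big((Q/u)(z-z_1)\big).$$
These points lie in the image under $\pi$ of a bounded ball of $W$. The image is an ellipsoid with $i$ bounded semiaxes. Since $\pi\tilde y_1=0$, the smallest semiaxis is
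$$O(\operatorname{dist}(\tilde y_1,W))=O(\operatorname{dist}(\tilde p,W)+1/Q).$$
Therefore
$$|\mathcal S|\le CH(W)Q^{d-i}\big(\operatorname{dist}(\tilde p,W)+Q^{-1}+\sigma\big)(s\sigma)^{r-i}=Cs^{r-i}I_N(W).$$
For $i=0$, the same final bound follows by counting the points of $\mathcal B$. As $s$ is arbitrary, (7) shows that $\inf_{\dim W<r}I_N(W)\to\infty$.

It remains to treat hyperplanes. Suppose that $I_N(W_N)$ is bounded along a subsequence, with $\dim W_N=r$. Only finitely many hyperplanes have bounded height. Along a further subsequence, $W_N=W$ is fixed, $\tilde p\in W$, and $\eta\to\eta_0<\infty$. Let $(a,b)$ be a nonzero integer normal to $W$. Then $a\ne0$, and $U_N\,a\cdot(\Delta_N-p)=a\cdot K_N+bU_N$ is an integer. Hence
$$MQ\,a\cdot X_N\equiv-V_N\,Q\,a\cdot(\Delta_N-p)+M\eta\,a\cdot\xi\pmod 1,$$
and so
$$\mathbb Ee^{2\pi\mathrm iMQa\cdot X_N}\to\mathbb Ee^{-2\pi\mathrm i(a\cdot X)V}\;\mathbb Ee^{2\pi\mathrm iM\eta_0a\cdot\xi}.$$
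The first factor is nonzero because $(a\cdot X)V$ is a quadratic form in centered normal variables. The second is nonzero by the assumption on $w$. But convergence in total variation forces the left side to tend to zero. This is a contradiction. □

Call $p$ *generic* if it is Diophantine, or if $d=2$ and $p$ is irrational.

**Corollary 1.** *For generic $p$, normality in total variation holds if and only if $\kappa\to\infty$, that is,*
$$\delta N^{1+1/(2d-2)}\to\infty .$$
*The condition $N\delta\to\infty$ is sufficient for every $p$. It is necessary when $1,p_1,\dots,p_r$ are rationally dependent.*

*Proof.* Since $I_N(\{0\})\asymp\kappa$, the first assertion follows once we show, for generic $p$, that
$$\inf_{W\ne\{0\}}H(W)\,Q^{-1+\dim W/r}\big(1+Q\operatorname{dist}(\tilde p,W)\big)\to\infty.\tag{8}$$
For $d=2$, this holds because finitely many lines have bounded height and none contains $\tilde p$.

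For Diophantine $p$, take $\eta'=Q^{-1/d}$ and $Q'=Q^{r/d}$. By Proposition 2(iii) and Minkowski's theorem, every sublattice of $L^*(p;\eta',Q')$ has covolume $\succeq1$. Proposition 2(i) then gives
$$H(W)(1+Q\operatorname{dist}(\tilde p,W))\succeq Q^{1-\dim W/d},$$
which implies (8).

Finally, $I_N\ge\eta$ when $\eta\ge1$, while a rational hyperplane containing $\tilde p$ has $I_N(W)=H(W)(1+\eta)$. □

**Remark.** Sufficiency extends to rounding. If $I_N\to\infty$, the same holds for some $\delta'=o(\delta)$. Then $\Delta_N+\delta'\xi$ is normal in total variation, and with probability tending to one it rounds to the same point of $\delta\mathbb Z^r$ as $\Delta_N$. Thus rounded frequencies are close in total variation to a rounded normal vector.

**5. Limit experiments.** Consider the experiment of observing $Y_N$ under a family of local alternatives indexed by their shifts $h$. Convergence of experiments means joint weak convergence of the likelihood ratios for every finite set $h_1,\dots,h_m$. Equivalently, the integrals $\int F(f_{N,h_1},\dots,f_{N,h_m})$ converge to their counterparts in the limit experiment for all positively homogeneous Lipschitz functions $F$ [9].

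**Theorem 2.** *Let $(X,V)\sim\mathcal N(h,\Sigma)$.*

(i) *If $I_N\to\infty$, the limit experiment consists in observing $X$.*

(ii) *If $p$ is generic and $\kappa\to\kappa_0\in(0,\infty)$, the limit experiment consists in observing*
$$X\qquad\text{and the point set}\qquad\Lambda+(M\xi,V).$$
*Here $\Lambda$ is a Haar-random lattice of covolume $\iota/\kappa_0$, and $\Lambda$, $\xi$ and $(X,V)$ are independent.*

(iii) *If $\kappa\to0$, then for every $p$ the limit experiment consists in observing $(X,V)$. This is also the limit experiment of the counts $S_N$. The same holds for any reading with error $O_P(\delta)$ that is produced from $S_N$ by a rule not depending on $h$, including exact and rounded frequencies.*

*Proof.* Part (i) follows from Theorem 1.

*Proof of* (ii). Let $x$ be random with any smooth compactly supported density. We claim that the law of $A_N(x)$ tends to the law $\nu$ of $\Lambda$ translated by a uniform point of $\mathbb R^d/\Lambda$.

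For the linear part, we combine (4) and (5) as in Section 4 of [8]. Fix $\tau>1$, and let $T'$ have parameters $\eta'=\tau^{1/r}\eta$ and $Q'=Q/\tau$. Then
$$T(y+s\eta'/Q')=\mathsf a_\tau\mathsf n_sT'(y).\tag{9}$$
Take a centered ball containing the range of $x$. By Proposition 2 and (8), the largest covolume on this ball of each proper nonzero primitive sublattice of $L^*(y;\eta',Q')$ tends to infinity, uniformly over the sublattices. The full lattice has covolume $\kappa$. Thus, for large $N$, (4) applies with $\rho=\min(1,\kappa_0/2)$.

By Mahler's compactness criterion, $T'(y)\Gamma$ therefore lies in a compact set outside an event of arbitrarily small probability. The compact set does not depend on $\tau$.

The displacement of $x$ in (9) is $\tau^{1+1/r}\eta s$, which tends to zero. Averaging over $s$ with the density in (5) thus changes the law of $x$ by $o(1)$ in total variation. Rescale the lattices to covolume one, let $N\to\infty$, and then let $\tau\to\infty$. By (5), $T(y)\Gamma$ converges in law to $\Lambda$.

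It follows that the affine lattices $A_N(x)$ are tight. Their definition gives
$$A_N(x+s\eta/Q)=\mathsf n_{s/Q}A_N(x)+(Ms,0).$$
Every limit law is therefore invariant under translations by $\mathbb R^r\times\{0\}$. Almost surely, no nonzero vector of $\Lambda^*$ is orthogonal to this subspace, so the subspace is dense in $\mathbb R^d/\Lambda$. Given $\Lambda$, the limiting translation must be uniform. This proves the claim. Since the density of $x$ was arbitrary, $x$ and $A_N(x)$ are also asymptotically independent.

The function $\Theta_{\chi\psi_h}(x,A)$ is continuous and nonnegative, and it vanishes for large $x$. By Proposition 1, its integral along $(x,A_N(x))$ tends to
$$\int\chi\psi_h=\iint\Theta_{\chi\psi_h}\,dx\,d\nu .$$
It is therefore uniformly integrable along this sequence. For positively homogeneous Lipschitz $F$, we obtain
$$\int F\big((\Theta_{\chi\psi_{h_j}}(x,A_N(x)))_j\big)\,dx\to\iint F\big((\Theta_{\chi\psi_{h_j}})_j\big)\,dx\,d\nu .$$
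Letting $\chi\uparrow1$ and using Proposition 1 gives convergence to the experiment with densities $\Theta_{\psi_h}$ relative to $dx\,d\nu$. These are the densities of $(X,\Lambda+(M\xi,V))$.

*Proof of* (iii). Enlarge $\delta$, keeping $\kappa\to0$, so that $|Y_N-\Delta_N|\le\delta$ with probability tending to one. If $r\ge2$, we may also assume $\eta Q\ge1$.

Fix $R,\rho>0$, and let $\mathcal B$ be as in (6). Call $z\in\mathcal B$ *ambiguous* if some $z'\in\mathcal B$ satisfies
$$|u'-u|\ge\rho Q,\qquad|k'/u'-k/u|\le2\delta .$$
In that case the rational point $y^*=(k'-k)/(u'-u)$ satisfies
$$|y^*-k/u|=\frac{u'\,|k'/u'-k/u|}{|u'-u|}\le\frac{C\eta}Q .$$
It has denominator at most $2RQ$ and lies within $C/Q$ of $p$. There are $O(1)$ such points for each denominator. Moreover, $|k-uy^*|\le C\eta Q$.

If $r\ge2$, there are $O(Q)$ choices of $y^*$, then $O(Q)$ choices of $u$, and then $O((\eta Q)^r)$ choices of $k$. This gives $O(\kappa Q^d)$ ambiguous points.

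If $r=1$, let $j$ be the reduced denominator of $y^*$. The number $uy^*$ is within $C\kappa$ of an integer for $O(1+\kappa j)$ residues $u$ modulo $j$. So $y^*$ accounts for $O(Q/j+\kappa Q)$ points. Summing over $j$ gives $O(Q\log Q+\kappa Q^2)$.

In both cases, (2) shows that $S_N$ is ambiguous with probability $o(1)$. Let $\hat U$ be the last coordinate of any $z'\in\mathcal B$ with $|k'/u'-Y_N|\le\delta$. Letting $R\to\infty$ and $\rho\to0$ slowly, we obtain a function of the reading with
$$\hat U-U_N=o_P(Q).\tag{10}$$

By (2), the likelihood ratio of the counts is
$$\ell_N=(\varphi_h/\varphi_0)(X_N,V_N)+o_P(1).$$
Its weak limit has mean one. Hence $\ell_N$ is uniformly integrable under $P$, and the singular part of the alternative has vanishing mass. The likelihood ratio of the reading is then $\mathbb E(\ell_N\mid Y_N)+o_P(1)$. By (10), $\ell_N$ differs by $o_P(1)$ from a function of $Y_N$. Truncation and uniform integrability give $\mathbb E|\ell_N-\mathbb E(\ell_N\mid Y_N)|\to0$. The two experiments thus have the same limit. □

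**6. Recovery of the absolute counts without a model.** The estimator in (10) uses approximate knowledge of $M$. We now dispense with it.

Fix $n\ge1$. Let $N_1,\dots,N_n$ be independent, uniform on $\{N,\dots,2N\}$, and known to the experimenter. Independent cultures with these ancestor numbers have counts $S^{(i)}=(K^{(i)},U^{(i)})$ at time $t$. Their readings $Y_1,\dots,Y_n$ have the form (1), with $\delta=N^{-\beta}$ and $\beta>1/2$. Let $g$ be the greatest common divisor of all $nd$ counts. Put
$$\beta_n=1+\frac{n+1}{2n(d-1)},\qquad\text{so that}\qquad Q\kappa^n=N^{nr(\beta_n-\beta)}.\tag{11}$$

**Theorem 3.** *Let $p$ be Diophantine, and consider the design just described.*

(i) *If $\beta>\beta_n$, there is a procedure using only $N$, $\delta$ and the pairs $(N_i,Y_i)$ that returns $(S^{(1)}/g,\dots,S^{(n)}/g)$ with probability tending to one. The factor $g$ is bounded in probability. If $\Gamma=\mathbb Z^d$, the procedure returns the exact counts with probability tending to $1/\zeta(nd)$, where $\zeta$ is the Riemann zeta function.*

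(ii) *Let $\beta<\beta_n$, and let $J\subset(0,\infty)$ be a compact interval. Let $(P_M)_{M\in J}$ be any measurable family of clone laws with means $M\tilde p$ and finite nonsingular covariance matrices. Then, for all estimators $\hat M$ based on the pairs $(N_i,Y_i)$ and all $\rho_N\downarrow0$,*
$$\int_JP_M\{|\hat M-M|\le\rho_N\}\,dM\to0 .$$

Since $g$ is bounded in probability, (ii) rules out the conclusion of (i) when $\beta<\beta_n$. The proof of (i) rests on the following bound for the chance that a wrong population fits a reading.

**Proposition 3.** *Let $p$ be Diophantine and $\beta>1$. Write $S^{(1)}=z=(k,u)$. Consider the event that $|z-N_1M\tilde p|\le Q\log N$ and that some $z'\in\mathbb Z^d$, not proportional to $z$, satisfies*
$$u'\ge1,\qquad|u'-\lambda u|\le Q\log^2N,\qquad|k'/u'-k/u|\le\delta\log^2N .$$
*Its probability is $\preceq\kappa$, uniformly for bounded $\lambda\ge0$.*

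*Proof.* Define $R$ by $R^d=NQ^r$, so that $R\ge Q$. A given $z$ is admissible for $\preceq Q$ values of $N_1$. By (2), it contributes probability $\preceq(Q/N)Q^{-d}=R^{-d}$. It suffices to show that there are $\preceq R^d\kappa$ admissible pairs $(z,z')$.

Put $\Phi=T(p;Q,N)$. The assumptions give $|\Phi z|\preceq1$, $|u'/u-\lambda|\preceq1/Q$ and $|\Phi(z'-(u'/u)z)|\preceq\eta/Q$. As $\eta\le1$, it follows that
$$|\Phi(z'-\lambda z)|\preceq1/Q,\qquad|\Phi z\wedge\Phi z'|\preceq\eta/Q .$$

We make two integer changes of variables. First, Proposition 2(iii) gives $\lambda_1(\Phi\mathbb Z^d)\succeq1/R$. Taking coordinates in a reduced basis of this lattice yields a linear map $\Psi$ with
$$\|\Psi\|\preceq R,\qquad\Psi\Phi\in GL_d(\mathbb Z).$$
Second, the planar lattice $\{(a/Q,a\lambda-b):a,b\in\mathbb Z\}$ has a basis, indexed by $(a_1,b_1)$ and $(a_2,b_2)$, whose lengths satisfy $l_1l_2\le2/Q$ and $l_j\ge1/Q$. Set
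$$\omega_j=\Psi\Phi(a_jz'-b_jz)\in\mathbb Z^d,\qquad j=1,2 .$$
The map $(z,z')\mapsto(\omega_1,\omega_2)$ is injective. Since $a_jz'-b_jz=a_j(z'-\lambda z)+(a_j\lambda-b_j)z$, we have
$$|\omega_j|\preceq l_jR,\qquad0<|\omega_1\wedge\omega_2|\le H,\quad\text{where }H\preceq R^2\eta/Q .$$

To count these pairs, choose a position at which $\omega_1$ has a coordinate of largest modulus. Let $m\neq0$ and $m'$ be the coordinates of $\omega_1$ and $\omega_2$ there. Since $l_jR\ge1$, there are $\preceq l_1l_2R^2$ choices. Put $q=\gcd(m,m')$.

The $r$ minors $\omega_{1,l}m'-\omega_{2,l}m$ are multiples of $q$, are bounded by $H$, and are not all zero. Thus $q\le H$, and each minor has at most $3H/q$ possible values. A value fixes $\omega_{1,l}$ modulo $|m|/q$. As $|\omega_{1,l}|\le|m|$, it leaves at most $3q$ choices of $(\omega_{1,l},\omega_{2,l})$. The number of pairs is therefore
$$\preceq l_1l_2R^2H^r\preceq R^{2d}\eta^r/Q^d=R^d\kappa .\qquad\square$$

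*Proof of Theorem 3.* (i) Let $g_i=\gcd S^{(i)}$. Given $N_i$, consider a box of side $O(Q)$ about the mean of $S^{(i)}$. It contains $O((Q/m)^d)$ multiples of $m$ for each $m\le Q$. It contains $\preceq Q$ points with a common divisor exceeding $Q$, because each $u$ has $N^{o(1)}$ divisors and each such divisor allows $O(1)$ values of $k$. By (2) and the convergence of $\sum m^{-d}$, the $g_i$ are bounded in probability.

If $\Gamma=\mathbb Z^d$, then (2) also shows that the counts are asymptotically uniform modulo every fixed integer. Hence
$$\Pr\{g=1\}\to\prod_{\ell\text{ prime}}(1-\ell^{-nd})=1/\zeta(nd).$$

We now define the procedure. The *candidates* are the positive multiples of $1/Q$. A *witness* for a candidate $M'$ in culture $i$ is a vector $z'\in\mathbb Z^d$ with
$$u'\ge1,\qquad|u'-N_iM'|\le Q\log N,\qquad|k'/u'-Y_i|\le\delta\log N .$$
Let $\hat M$ be the smallest candidate having a witness in every culture, and return such witnesses.

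Fix $G$. Except on an event of probability $\Pr\{\max g_i>G\}+o(1)$, we have for every $i$
$$g_i\le G,\qquad|S^{(i)}-N_iM\tilde p|\le\tfrac12Q\log N,\qquad|Y_i-K^{(i)}/U^{(i)}|\le\delta\log N .$$
We work on this event. The candidate nearest to $M/g$ has witnesses $S^{(i)}/g$, so
$$\hat M\le M/g+1/Q.\tag{12}$$

Call a witness *false* if it is not proportional to the true count. A witness that is not false can occur only for a candidate within $O(Q^{-1}\log N)$ of $Mc$, where $c$ is rational with denominator at most $G$. There are $O(\log N)$ such candidates below $M+1$. By Proposition 3 with $\lambda=M'/M$, the probability that any of them has a false witness is $\preceq\kappa$. This tends to zero by (11).

Each of the other $O(Q)$ candidates below $M+1$ needs false witnesses in all $n$ cultures. By independence, the probability that one of them succeeds is $\preceq Q\kappa^n$. This also tends to zero by (11).

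Outside these events, the output is $(c_iS^{(i)})_i$, where $c_i=\hat M/M+o(1)$ and $c_i$ has denominator at most $G$. For large $N$, the $c_i$ therefore have a common value $c$. Integrality makes $c$ a positive multiple of $1/g$, and (12) forces $c=1/g$. Letting $G\to\infty$ proves (i).

(ii) Condition on the $N_i$; all bounds below are uniform in them. Fix $\alpha>0$. After removing from $J$ a set of measure at most $\alpha$, we may assume that the covariance matrices are uniformly bounded and that $P_M\{S^{(i)}=z\}\le CQ^{-d}$ with one constant $C$.

Choose $R$ so that, for large $N$ and with probability at least $1-\alpha$, all the variables
$$x_i=Q(Y_i-p),\qquad T(Y_i)S^{(i)}-(0,N_iM/Q)$$
have norm at most $R$. Let $B\subset\mathbb R^r$ be the ball of radius $R$. Take a nonnegative Schwartz function $F$ on $\mathbb R^d$ that is at least one on the ball of radius $R$ and has compactly supported Fourier transform. As in Proposition 1, the density of $\mathbf x=(x_1,\dots,x_n)\in B^n$ on the above event is at most a constant times
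$$G_M(\mathbf x)=\prod_{i=1}^n\ \kappa^{-1}\sum_{z\in\mathbb Z^d}F\big(T(y_i)z-(0,N_iM/Q)\big).$$

Write $\rho=\rho_N$. Majorize the indicator of $|M-\hat M|\le\rho$ by $F_0((M-\hat M)/\rho)$, where $F_0$ is a function on $\mathbb R$ of the same kind as $F$. Apply Poisson summation to each factor of $G_M$ and integrate in $M$. Whatever the value of $\hat M$,
$$\int_{|M-\hat M|\le\rho}G_M(\mathbf x)\,dM\le C\rho\,(1+\mathcal R(\mathbf x)).\tag{13}$$
Here $\mathcal R(\mathbf x)$ counts the nonzero tuples $(a_i,b_i)_{i\le n}\in(\mathbb Z^d)^n$ with
$$|a_i|\le C/\eta,\qquad|a_i\cdot y_i+b_i|\le C/Q,\qquad\Big|\sum_iN_i(a_i\cdot y_i+b_i)\Big|\le C/\rho .$$

For every interval $E\subset[-C/Q,C/Q]$, we claim that
$$\int_B\#\{(a,b)\ne0:|a|\le C/\eta,\ a\cdot y+b\in E\}\,dx\preceq\eta^{-r}|E|.\tag{14}$$
For large $N$, a contributing vector has $a\ne0$. If $H\le|a|<2H$, it satisfies $|a\cdot p+b|\le CH/Q$. Proposition 2(iii), applied to $L^*(p;1/H,Q/H)$, and a packing bound show that there are $\preceq H^d/Q$ such nonzero vectors. Each contributes $O(Q|E|/H)$ to the integral. Summing over dyadic $H\le C/\eta$ proves (14).

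To integrate $\mathcal R$, choose an index $i$ with $(a_i,b_i)\ne0$ and integrate in $x_i$ first. The last constraint confines $a_i\cdot y_i+b_i$ to an interval of length $O(1/(\rho N))$. By (14), this index contributes $\preceq1/(\rho Q\kappa)$, and every other index contributes $\preceq1+1/\kappa$. Thus
$$\rho\int_{B^n}\mathcal R\preceq\frac{(1+1/\kappa)^{n-1}}{Q\kappa}.$$
By (11), the right side is bounded by a negative power of $N$. Integrating (13) over $B^n$, we see that the integral in (ii) has upper limit at most $\alpha(1+|J|)$. Since $\alpha$ is arbitrary, the proof is complete. □

**7. Statistical applications to cell kinetics.** Suppose that independent cultures with $N$ ancestors each are read at fixed times $t_1,\dots,t_n$, and that the clone laws depend on a parameter $\theta$. At each of these times, assume that $p$ and $M$ are differentiable at $\theta_0$, with derivatives $\dot p$ and $\dot M$. Assume also that the laws and their second moments are continuous at $\theta_0$, and that the laws are carried by the coset $z_0+\Gamma$ belonging to $\theta_0$.

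Then $\theta_0+s/\sqrt N$ is a local alternative with shift $(\dot ps,\dot Ms)$. Under $\theta_0$, write $\mathbb E(V\mid X)=\gamma^TX$. If $I_N\to\infty$ at every observation time, Theorem 2 gives a Gaussian shift experiment with information matrix
$$\mathcal J_0=\sum_{i=1}^n\big[\dot p^{\,T}\operatorname{Cov}(X)^{-1}\dot p\big](t_i).$$
This is the information of the asymptotic likelihood in [15], so that likelihood loses nothing locally. If instead $\kappa\to0$, the information is that of the counts:
$$\mathcal J_1=\mathcal J_0+\sum_{i=1}^n\Big[\frac{(\dot M-\gamma^T\dot p)^T(\dot M-\gamma^T\dot p)}{\operatorname{Var}(V\mid X)}\Big](t_i).$$
For exact frequencies, the Gaussian likelihood therefore retains all the local information if and only if $\dot M=\gamma^T\dot p$ at every observation time.

**Example 1.** Consider the generation process of the oligodendrocyte model in [15]. A progenitor dies, divides or differentiates with positive probabilities $\pi_0,\pi_1,\pi_2$, and differentiated cells leave no offspring. In each generation $t\ge1$, the type counts $(0,0)$, $(2,0)$ and $(0,1)$ are possible, so the covariance matrix is nonsingular. Here
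$$p=\frac{2\pi_1}{2\pi_1+\pi_2},\qquad M(t)=(2\pi_1)^{t-1}(2\pi_1+\pi_2).$$
Since $p$ does not depend on $t$, the matrix $\mathcal J_0$ has rank one however many generations are examined. The function $p$ is homogeneous of degree zero and $M(t)$ is homogeneous of degree $t$, so their gradients are independent. Hence $\mathcal J_1$ is nonsingular already for one culture.

**Example 2.** In a Markov branching process with known rates, introduce an unknown extra death rate $\theta$ common to all types. It multiplies $M(t)$ by $e^{-\theta t}$ and leaves $p$ unchanged. Suppose that $p$ is Diophantine and $\Gamma=\mathbb Z^d$, and use the design of Section 6. For $\beta<\beta_n$, the rate $\theta$ cannot be estimated consistently. For $\beta>\beta_n$, any estimator based on the absolute counts can be reproduced exactly from the readings with limiting probability at least $1/\zeta(nd)$. With two types and five cultures, $\beta_n=8/5$ and this probability exceeds $0.999$.

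**8. Discussion and concluding remarks.** Only independence between clones has been used. The results therefore cover discrete and continuous time, decomposable models, and arbitrary dependence between relatives within a clone. This includes the sister correlations raised in [15], provided the clone covariance matrix is finite and nonsingular.

As $n$ increases, $\beta_n$ decreases to $1+1/(2d-2)$, the exponent of Corollary 1. For Diophantine $p$, one exponent thus marks both the failure of the Gaussian likelihood and the point beyond which a bounded number of large cultures can reveal absolute growth.

Some cases remain open. Theorem 3(i) uses random ancestor numbers, and we have not proved it for equal ones. The boundary $\beta=\beta_n$ is not treated. For nongeneric $p$, we have not identified the limit experiments lying between parts (i) and (iii) of Theorem 2. Finally, the thresholds may change if the number of cultures grows with $N$.
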